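\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Discriminant Formula for Singular \\ Marginal Likelihood Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Laplace's approximation of a marginal likelihood breaks down when the Hessian is singular or nearly so. We prove a replacement that is always correct up to a bounded factor. For a polynomial phase in $d$ variables, the Hessian factor gives way to a product of $d$ radii, which are read off from the complex roots of $d$ discriminants. The error depends only on the dimension and the degree. A formula of the same shape holds for algebraic models for discrete data, such as mixtures of independence models, uniformly over all data vectors.
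\end{abstract}

\section{Introduction}

Bayesian model selection ranks models by their marginal likelihood integrals. Lin, Sturmfels and Xu \cite{LSX} evaluated such integrals exactly for mixtures of independence models, and they used the exact values to test the Laplace approximation and the BIC. For their leading example the Laplace approximation is not even defined, because the Hessian is singular. The accepted substitute is Watanabe's theory, in which the Hessian factor becomes $N^{-\lambda}(\log N)^{m-1}$ for sample size $N$ \cite{Lin,RG,W}. That is a limit theorem about one fixed true distribution. The pair $(\lambda,m)$ jumps as this unknown distribution varies \cite{DP}, and the error is not uniform near the jumps. Our purpose is to give a formula, in terms of the data at hand, that stays within a bounded factor of the integral however singular the model is.

A small example shows what such a formula has to do. Consider
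\begin{equation}\label{first}
\int_0^1\!\!\int_0^1 e^{-N(xy-c)^2}\,dx\,dy, \qquad 0\le c\le 1/4,\quad N\ge 16 .
\end{equation}
One may think of $x$ as the weight of a second mixture component and of $y$ as its displacement. The Hessian of the exponent is singular at every maximum. Substituting $w=xy$, one finds that the integral has the size
\begin{equation}\label{firstsize}
N^{-1/2}\,\log\frac{1}{c+N^{-1/2}} .
\end{equation}
Thus $(\lambda,m)$ is $(1/2,2)$ for $c=0$ and $(1/2,1)$ for fixed $c>0$. For $c=1/\log N$ the size is $N^{-1/2}\log\log N$, which no pair $(\lambda,m)$ describes.

We can recover (\ref{firstsize}) without integrating. For a finite set $\Sigma\subset\C$ with at least two elements, define the \emph{radius} at a point $z\notin\Sigma$ to be
\begin{equation}\label{radius}
h_\Sigma(z)\;=\;\min_{a,b\in\Sigma,\;a\neq b}\;|z-a|\cdot\left(1+\Bigl|\log\frac{|z-a|}{|b-a|}\Bigr|\right),
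\end{equation}
and set $h_\Sigma=0$ on $\Sigma$. Put $\delta=N^{-1/2}$. The lines and hyperbolas that bound the region $N(xy-c)^2<1$ meet the vertical line over $x$ in the set $\Sigma_2=\{0,\,1,\,(c\pm\delta)/x\}$. This configuration degenerates when $x$ lies in $\Sigma_1=\{0,\,1,\,c\pm\delta\}$. At the point $x=\sqrt{c+\delta}$, $y=(c+\delta/2)/x$, the radius $h_{\Sigma_1}(x)$ has size $x\log(1/x)$ and $h_{\Sigma_2}(y)$ has size $\delta/x$. Their product has the size (\ref{firstsize}).

Our main result, Theorem \ref{thm:laplace}, says that this always works. For a polynomial $f$ on a bounded region $\Theta\subset\R^d$ given by polynomial inequalities,
\begin{equation}\label{main}
\int_\Theta e^{-f(\theta)}\,d\theta\;\;\asymp\;\;\sup_{\theta\in\Theta,\;t>f(\theta)}\;e^{-t}\cdot h_{\Sigma_1}(\theta_1)\,h_{\Sigma_2}(\theta_2)\cdots h_{\Sigma_d}(\theta_d).
\end{equation}
Here $\Sigma_j$ is the set of complex roots of one discriminant, which depends on $t,\theta_1,\ldots,\theta_{j-1}$. The ratio of the two sides is bounded above and below in terms of $d$ and the degrees alone. In particular, the bounds do not involve the coefficients of $f$, which carry the data and the sample size. Theorem \ref{thm:alldata} gives a formula of the same shape for the integrals of \cite{LSX}, with any number of mixture components. It holds for all tables of counts, including sparse tables and tables that the model fits badly.

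The difficulty lies in the fact that so few roots are used. Cell decomposition takes discriminants of discriminants, and the degrees grow doubly exponentially in $d$. Each $\Sigma_j$ in (\ref{main}) comes from a single elimination, and no singularities are resolved. The geometric idea is that the volume of a slice is a period of a complex hypersurface. It continues analytically until that hypersurface becomes singular, so it cannot have a sharp peak far from $\Sigma_j$.

The closest earlier formulas that we know are those of Phong and Sturm \cite{PS}, who express the size of certain integrals in one variable through clusters of roots. Comte, Lion and Rolin \cite{CLR} showed that volumes in a subanalytic family are polynomials in subanalytic functions and their logarithms, without identifying these functions; see \cite{CM,CCRS} for extensions. Nonasymptotic bounds for phases already in monomial form appear in \cite{BPP}, and an algorithm for $\lambda$ in two variables appears in \cite{STT}. We borrow several ideas. Slice volumes are treated as periods in \cite{LMS}. Uniform bounds for the zeros of periods, and their analysis on annuli by means of monodromy, come from work on Abelian integrals \cite{BNY,Var}. Discs, annuli and their hyperbolic metrics underlie the complex cells of \cite{BN}. Indeed, by \cite{BP}, the function $1/h_\Sigma$ is comparable to the density of the hyperbolic metric on $\C\setminus\Sigma$, although our proofs do not use this fact.

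Section 2 defines the discriminants and states the theorems. Section 3 studies integrals in one variable. It proves the formula for discrete data, and it bounds all our integrals from above. Section 4 proves the lower bound by means of periods. Section 5 draws the consequences for model selection.

\section{Discriminants and their Radii}

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. We say in each case what the constants depend on. Standard facts about semialgebraic sets are taken from \cite{BCR}.

It is clear from (\ref{radius}) that $h_\Sigma(z)\ge{\rm dist}(z,\Sigma)$, and that $h_\Sigma$ does not increase when $\Sigma$ is enlarged. The logarithm measures empty annuli.

\begin{lemma}\label{lem:annulus}
Let $s=|z-c|>0$ and $\beta>0$. If no point $a\in\Sigma$ satisfies $se^{-\beta}<|a-c|<se^{\beta}$, then $h_\Sigma(z)\ge s\beta/4$.
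\end{lemma}

\begin{proof}
For $\beta\le2$ we have ${\rm dist}(z,\Sigma)\ge s(1-e^{-\beta})\ge s\beta/4$. Let $\beta>2$ and consider a pair $a\ne b$ in $\Sigma$. If $|a-c|\ge se^\beta$ then $|z-a|\ge s\beta$. Otherwise $s/2\le|z-a|\le2s$, and $|b-a|$ is at most $2se^{-\beta}$ or at least $se^\beta/2$. The expression in (\ref{radius}) is then at least $(s/2)(1+\beta-\log4)\ge s\beta/4$.
\end{proof}

Fix an even integer $D\ge2$. We call a polynomial \emph{monic} if it is the sum of the $D$-th powers of its variables plus terms of lower degree. For a monic polynomial $P(u,y_1,\ldots,y_k)$ with $k\ge0$, let $\Sigma(P)$ be the set of all $u\in\C$ for which the system
\begin{equation}\label{critical}
P\;=\;\frac{\partial P}{\partial y_1}\;=\;\cdots\;=\;\frac{\partial P}{\partial y_k}\;=\;0
\end{equation}
has a solution $y\in\C^k$. This is the set of roots of the \emph{discriminant} of $P$ with respect to $y$, that is, of the product of the critical values of $P(u,\cdot)$. The leading forms in (\ref{critical}) have no common zero except the origin. Hence $|\Sigma(P)|\le D(D-1)^k$ by B\'ezout's theorem.

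Now consider a bounded set
\[
S\;=\;\{\theta\in\R^d\,:\,g_1(\theta)>0,\ldots,g_r(\theta)>0\},
\]
where the product $g=g_1\cdots g_r$ of the real polynomials $g_i$ has degree less than $D$. The discriminants of $g$ may vanish identically, so we perturb as in Canny's generalized characteristic polynomial \cite{Canny}. For $\eps>0$ put
\[
P_\eps\;=\;\theta_1^D+\cdots+\theta_d^D-g/\eps\qquad\hbox{and}\qquad S_\eps\;=\;S\cap\{P_\eps<0\}.
\]
No $g_i$ vanishes where $P_\eps<0$. So $S_\eps$ is a union of connected components of $\{P_\eps<0\}$, and it increases to $S$ as $\eps\to0$.

Fix real values for $\theta_1,\ldots,\theta_{j-1}$. Then $P_\eps$ is monic in $u=\theta_j$ and $y=(\theta_{j+1},\ldots,\theta_d)$, and we denote the resulting set $\Sigma(P_\eps)$ by $\Sigma_j^\eps$. For small $\eps$ its elements are semialgebraic functions of $\eps$. Each has a limit in $\C\cup\{\infty\}$ as $\eps\to0$. We define
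\[
\Sigma_j\;=\;\Sigma_j(\theta_1,\ldots,\theta_{j-1})\;=\;\hbox{the set of finite limits.}
\]
In algebraic terms, expand the discriminant in powers of $1/\eps$ and take the highest coefficient that is not the zero polynomial in $u$. By Hurwitz's theorem, $\Sigma_j$ is the set of its roots.

\begin{lemma}\label{lem:limit}
Let $\theta\in S$. Then $2\le|\Sigma_j|\le D^d$. If $\theta_j\notin\Sigma_j$, then $h_{\Sigma_j^\eps}(\theta_j)$ tends to $h_{\Sigma_j}(\theta_j)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $P(u,y)$ be real and monic, and let $T$ be a nonempty union of components of the bounded set $\{P<0\}$. At a point of $\overline T$ where $u$ is extremal we have $P=0$. The $y$-derivatives vanish there too, since otherwise $T$ would extend past that value of $u$. So the infimum and the supremum of $u$ on $T$ lie in $\Sigma(P)$. We apply this to the slice of $S_\eps$ over $(\theta_1,\ldots,\theta_{j-1})$ and let $\eps\to0$. This gives two distinct points of $\Sigma_j$.

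Consider the expression in (\ref{radius}) for a pair of points of $\Sigma_j^\eps$. If their limits are finite and distinct, it converges to the expression for the limits. In all other cases it tends to infinity.
\end{proof}

We can now state the formula for volumes.

\begin{thm}\label{thm:volume}
With constants that depend only on $d$ and $D$, we have
\[
\vol(S)\;\;\asymp\;\;\sup_{\theta\in S}\;\prod_{j=1}^d h_{\Sigma_j}(\theta_j).
\]
\end{thm}

Next let $\Theta=\{g_1>0,\ldots,g_r>0\}$ be bounded, let $f$ be a real polynomial, and suppose $D>\deg f+\sum_i\deg g_i$. For each $t\in\R$ we add the inequality $t-f>0$ and form the sets $\Sigma_j=\Sigma_j(t,\theta_1,\ldots,\theta_{j-1})$. We abbreviate
\[
\mathcal H(f,\Theta)\;=\;\sup_{\theta\in\Theta,\;t>f(\theta)}\;e^{-t}\prod_{j=1}^d h_{\Sigma_j}(\theta_j).
\]

\begin{thm}\label{thm:laplace}
With constants that depend only on $d$ and $D$, we have
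\[
\int_\Theta e^{-f(\theta)}\,d\theta\;\;\asymp\;\;\mathcal H(f,\Theta).
\]
\end{thm}

The proofs show that both theorems remain true if each $\Sigma_j$ is enlarged to a set with at most $E$ elements. The constants then depend on $E$ as well.

\begin{example}
Let $S=\{\theta^TH\theta<1\}$ with $H$ positive definite. At the origin, $\Sigma_j$ contains the two extreme values $\pm\sigma_j$ of $\theta_j$ on the slice $\theta_1=\cdots=\theta_{j-1}=0$. This pair contributes $(1+\log2)\,\sigma_j$ to (\ref{radius}), and $\sigma_1\cdots\sigma_d=(\det H)^{-1/2}$. So the radii play the role of the conditional standard deviations in Laplace's formula. \qed
\end{example}

\begin{example}
Real roots are not enough. For $0<a<1$, the region given by $x^2<1$ and $(x^2+a^2)^2y^2<1$ has area $\asymp1/a$. Its slices degenerate at $x=\pm1$ and at $x=\pm ia$. At the origin the second radius has size $1/a^2$. The first radius has size $a$, but it would have size $1$ without the roots $\pm ia$. \qed
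\end{example}

We now introduce models for discrete data. Let $\Theta\subset\R^d$ be a bounded open semialgebraic set, and let $p_1,\ldots,p_n:\Theta\to(0,1]$ be semialgebraic functions. Let $\varphi>0$ be a semialgebraic prior density on $\Theta$. We assume that its integral is finite over $\Theta$ and over every slice obtained by fixing $\theta_1,\ldots,\theta_j$. For a data vector $U\in\N^n$, the likelihood and the marginal likelihood are
\[
L_U(\theta)=p_1(\theta)^{U_1}\cdots p_n(\theta)^{U_n}\qquad\hbox{and}\qquad Z(U)=\int_\Theta L_U(\theta)\,\varphi(\theta)\,d\theta .
\]
We omit the multinomial coefficient. This setting includes all mixtures of independence models in \cite{LSX}, with the uniform prior or any Dirichlet prior with rational hyperparameters. The degree of $L_U$ grows with the sample size, so Theorem \ref{thm:volume} does not apply directly. Still, the formula survives.

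\begin{thm}\label{thm:alldata}
There are semialgebraic families of finite sets $\Sigma_j(U,\theta_1,\ldots,\theta_{j-1})$ such that, for all $U\in\N^n$,
\begin{equation}\label{alldata}
Z(U)\;\;\asymp\;\;\sup_{\theta\in\Theta}\;L_U(\theta)\,\varphi(\theta)\prod_{j=1}^dh_{\Sigma_j}(\theta_j).
\end{equation}
Moreover, there are finitely many semialgebraic functions $\theta^{(\nu)}(U)\in\Theta$, $w_\nu(U)\ge0$ and $\mu_{\nu j}(U)\ge1$ such that, for all $U\in\N^n$,
\begin{equation}\label{finitesum}
Z(U)\;\;\asymp\;\;\sum_\nu L_U\bigl(\theta^{(\nu)}(U)\bigr)\,w_\nu(U)\prod_{j=1}^d\bigl(1+\log\mu_{\nu j}(U)\bigr).
\end{equation}
The families, the functions and the constants depend only on the model and the prior.
\end{thm}

\section{Integration along a Line}

We integrate out one variable at a time, inside a class of functions that this operation preserves up to bounded factors. Let $y$ be a vector of real variables whose first $n\ge0$ coordinates are $U_1,\ldots,U_n$. We call $y$ \emph{admissible} if the $U_i$ are integers. A \emph{term} is a function that vanishes outside a semialgebraic set, and on that set has the form
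\begin{equation}\label{term}
p_0\,p_1^{U_1}\cdots p_n^{U_n}\cdot\prod_{l=1}^m(1+\log\mu_l),
\end{equation}
where the $p_i>0$ and the $\mu_l\ge1$ are semialgebraic functions. In this section, constants depend on these functions but never on the point $y$.

We use the semialgebraic \emph{preparation theorem} \cite[Theorem 2.1]{DS}. Given finitely many semialgebraic functions of $(y,x)$, with $x\in\R$, it partitions their domain into finitely many semialgebraic cells. The fibers of a cell over $y$ are points or open intervals. In the second case there is a semialgebraic \emph{center} $c(y)$ outside the interval, and each of the given functions equals
\[
a(y)\cdot|x-c(y)|^{\rho}\cdot u(y,x)
\]
on the cell, with $a$ semialgebraic, $\rho$ a rational constant and $1/2<u<2$.

We also need a classical property of functions of bounded valency. Call a holomorphic function \emph{$p$-valent} if it is constant or takes no value at more than $p$ points.

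\begin{lemma}\label{lem:remez}
Let $R\subset\C$ be a domain, $K\subset R$ a compact set and $I\subset R$ a real segment of positive length. There is a constant $C=C(R,K,I,p)$ such that $\max_K|\phi|\le C\int_I|\phi|$ for every $p$-valent function $\phi$ on $R$.
\end{lemma}

\begin{proof}
Otherwise there are nonconstant $p$-valent functions $\phi_k$ with $\max_K|\phi_k|=1$ and $\int_I|\phi_k|\to0$. Along a subsequence, the points where $\phi_k$ equals $0$ or $1$ converge to a finite subset $A$ of the Riemann sphere. By Montel's theorem, a further subsequence converges locally uniformly on $R\setminus A$, to a holomorphic function or to $\infty$. The integrals force the limit to be $0$. By the maximum principle on small discs around the points of $A\cap R$, the convergence is uniform on $K$. This is a contradiction.
\end{proof}

The next lemma is the one place where we use that counts are integers.

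\begin{lemma}\label{lem:drift}
Let $p_0,\ldots,p_n$ be positive semialgebraic functions of $(y,s)$, analytic in $s$ on a semialgebraic family of open intervals in $(0,\infty)$. Put $\psi=p_0p_1^{U_1}\cdots p_n^{U_n}$ and $\kappa=s\,\partial_s\log\psi$. There exists $\delta>0$ such that, for admissible $y$, the function $\psi$ varies by a bounded factor on every subinterval where $|\kappa|\le\delta$.
\end{lemma}

\begin{proof}
The function $\kappa$ is semialgebraic in $(y,s)$. Hence there is an integer $k$ such that, for every $y$, each of $p_0,\ldots,p_n,\kappa$ satisfies an irreducible polynomial equation $Q(s,\cdot)=0$ of total degree at most $k$. Let $B\subset\C$ consist of the zeros of the leading coefficients, constant coefficients and discriminants of the equations for the $p_i$. Its cardinality is bounded. Outside $B$, each $p_i$ continues analytically, without zeros and with at most $k$ branches. Put $q=k!$.

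We work in the coordinate $v=\log s$, on an interval where $|\kappa|\le\delta\le1$. Delete all points within distance $2$ of an endpoint or of a number $\log|a|$ with $a\in B\setminus\{0\}$. The deleted set has bounded measure, so it contributes a bounded amount to the variation of $\log\psi$. What remains is a bounded number of intervals $J$.

On the strip $\re\zeta\in J+(-2,2)$, the functions $p_i(e^\zeta)$ are holomorphic, have no zeros and have period $2\pi iq$. The continuation of $\kappa$ still satisfies its irreducible equation. So it has bounded valency on each rectangle $|\re\zeta-v|<2$, $|\im\zeta|<2\pi q+1$ with $v\in J$. Lemma \ref{lem:remez} gives $|\kappa|\le C\delta$ on the segment from $v$ to $v+2\pi iq$.

The integral of $\kappa\,d\zeta=d\log p_0+\sum_iU_i\,d\log p_i$ over this segment lies in $2\pi i\Z$. We choose $\delta<1/(qC)$, and then the integral is zero. So $\log\psi$ continues to a periodic function on the strip. By Cauchy's theorem, its mean over the segment does not depend on $v\in J$. That mean differs from $\log\psi(v)$ by at most $2\pi qC\delta<2\pi$.
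\end{proof}

\begin{prop}\label{prop:line}
Let $F(y,x)$ be a finite sum of terms, with bounded support in $x\in\R$ for each $y$. There exist a finite sum of terms $F^*(y)$ and a semialgebraic family of finite sets $\Sigma(y)\subset\R$ with the following properties. For every admissible $y$ for which $I(y)=\int F(y,x)\,dx$ is finite:
\begin{enumerate}
\item[(1)] $I(y)\asymp F^*(y)$;
\item[(2)] $F(y,x)\,h_{\Sigma(y)}(x)\lesssim I(y)$ for all $x\in\R$;
\item[(3)] $I(y)\lesssim E\cdot\sup_xF(y,x)\,h_{\Sigma'}(x)$ for every $\Sigma'\subset\C$ with $2\le|\Sigma'|\le E$.
\end{enumerate}
Each term of $F^*$ is a term of $F$, evaluated at a point $x=z(y)$ and multiplied by $w(y)(1+\log\mu(y))$, where $z$, $w\ge0$ and $\mu\ge1$ are semialgebraic.
\end{prop}

\begin{proof}
The three properties pass to finite sums if we take the union of the sets $\Sigma(y)$. We always put $0$ and $1$ into $\Sigma(y)$. So we may assume that $F$ is one term, and we may cut its support into cells. Write $F=GM$, where $M$ is the product of the logarithmic factors in (\ref{term}). We first make the $p_i$ analytic in $x$ on each cell. Then we prepare the $\mu_l$ and the semialgebraic function $\partial_x\log G$. A fiber that is a point is put into $\Sigma(y)$ and needs no further attention.

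Consider a cell whose fibers are intervals, with center $c$. After a reflection, the fiber is given by $x=c+s$ with $0\le s_0<s<s_1$. Put $s=e^v$. Then $v$ ranges over an interval $J$ of length $\ell=\log(s_1/s_0)\le\infty$. Let $\psi=sG$ and $\kappa=\partial_v\log\psi=1+s\,\partial_x\log G$, so that $I(y)=\int_J\psi M\,dv$. The preparation gives
\begin{equation}\label{doubling}
1+|\kappa(v)|\;\asymp\;1+|\kappa(v')|\qquad\hbox{for }|v-v'|\le1 .
\end{equation}
It also shows that each factor of $M$ is comparable to an affine function of $v$ that has bounded slope and is at least $1$ on $J$. In the estimates we replace $M$ by the product of these functions. Then $M(v)\lesssim M(v')(1+|v-v'|)^m$.

Take $\delta$ from Lemma \ref{lem:drift}. Cutting the cell further, we may assume that one of the conditions $|\kappa|\le\delta$, $\kappa>\delta$ or $\kappa<-\delta$ holds throughout. We put $c$, $c+s_0$ and $c+s_1$ into $\Sigma(y)$. If $v^*$ is a finite endpoint of $J$, then the pair $(c,\,c+e^{v^*})$ in (\ref{radius}) gives
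\begin{equation}\label{hbound}
h_{\Sigma(y)}(x)\;\le\;e^v\,(1+|v-v^*|).
\end{equation}

\emph{The case $|\kappa|\le\delta$.} By Lemma \ref{lem:drift}, $\psi$ is constant up to a bounded factor. Since $I(y)$ is finite, $J$ is bounded. Let $\gamma$ be the value of $\psi M$ at the midpoint of $J$. A positive affine function on $J$ is at most twice its value at the midpoint, and on the middle half of $J$ it is at least half that value. So $\psi M\lesssim\gamma$ on $J$, and $\psi M\asymp\gamma$ on the middle half. Hence $I(y)\asymp\gamma\ell$. This is (1), with
\[
z=c+\sqrt{s_0s_1},\qquad w=\sqrt{s_0s_1}\,(1-s_0/s_1),\qquad\mu=s_1/s_0 .
\]
For (2) it suffices to show $h_{\Sigma(y)}(x)\lesssim e^v\ell$. If $\ell\ge1$, this follows from (\ref{hbound}). If $\ell<1$, the two endpoints give $h_{\Sigma(y)}(x)\le s_1-s_0\lesssim e^v\ell$. For (3), choose $v$ in the middle half of $J$ at distance at least $\ell/(8E)$ from all $\log|a-c|$ with $a\in\Sigma'$. By Lemma \ref{lem:annulus}, $h_{\Sigma'}(x)\ge e^v\ell/(32E)$ at that point.

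\emph{The case $|\kappa|>\delta$.} Here $\psi$ increases towards one endpoint $v^*$ of $J$, which is finite because $I(y)$ is. Let $k$ and $\gamma$ be the limits of $|\kappa|$ and $\psi M$ at $v^*$. They are finite by (\ref{doubling}). Put $\tau=|v-v^*|$ and $\eta=\min\{\ell,\,1/(1+k)\}$. We have $|\kappa|\asymp k$ for $\tau\le1$, and $|\kappa|>\delta$ everywhere. Hence there is a constant $c_1>0$ such that
\[
\psi M\asymp\gamma\quad(\tau\le\eta),\qquad
\psi M\lesssim\gamma e^{-c_1k\tau}\quad(\tau\le1),\qquad
\psi M\lesssim\gamma e^{-c_1(k+\tau)}\quad(\tau\ge1).
\]
It follows that $I(y)\asymp\gamma\eta$.

Let $s^*=e^{v^*}$ and $b=c+s^*$, and put $w=\frac12\min\{s_1-s_0,\;s^*/(1+k)\}$. Then $w\asymp s^*\eta$. Let $z$ be the point of the fiber at distance $w$ from $b$. Both $w$ and $z$ are semialgebraic in $y$. Between $z$ and $b$ we have $\tau\le\eta$, so $F\asymp F(y,z)\asymp\gamma/s^*$ there. Thus $I(y)\asymp F(y,z)\,w$, which is (1). Some point between $z$ and $b$ has distance at least $w/(4E)$ from $\Sigma'$, and this gives (3).

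To get (2), we add $z$ to $\Sigma(y)$. If $\tau\ge1$ then $\eta=1/(1+k)$, and (\ref{hbound}) gives $Fh_{\Sigma(y)}\le\psi M\cdot(1+\tau)\lesssim\gamma\eta$. If $\tau\le1$, then the ratio $\sigma=|x-b|/w$ satisfies $\sigma\asymp\tau/\eta\le1+k\tau$. The pair $(b,z)$ in (\ref{radius}) gives
\[
F\,h_{\Sigma(y)}\;\lesssim\;F(y,z)\,e^{-c_1k\tau}\cdot w\,\sigma(1+|\log\sigma|)\;\lesssim\;F(y,z)\,w .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alldata}]
Let $W_d$ be $L_U\varphi$ on $\Theta$ and zero elsewhere. Define $W_{j-1}=\int W_j\,d\theta_j$, so that $W_0=Z(U)$. These integrals are finite for $U\in\N^n$. The function $W_d$ is a term. By part (1) of Proposition \ref{prop:line} and descending induction, each $W_j$ is comparable to a finite sum of terms with bounded support in $\theta_1,\ldots,\theta_j$. For $j=0$ this sum has the form (\ref{finitesum}). Let $\Sigma_j$ be the family that the proposition provides when $\theta_j$ is integrated out. Its members have bounded cardinality, because the family is semialgebraic. Parts (2) and (3) give
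\[
W_{j-1}\;\asymp\;\sup_{\theta_j}\;W_j\cdot h_{\Sigma_j}(\theta_j).
\]
Composing these $d$ relations yields (\ref{alldata}).
\end{proof}

Part (3) allows arbitrary sets $\Sigma'$. It therefore gives one half of Theorem~\ref{thm:volume}.

\begin{cor}\label{cor:upper}
Let $S$ be as in Theorem \ref{thm:volume}, and let $\Sigma'_j(\theta_1,\ldots,\theta_{j-1})\subset\C$ be any sets with between $2$ and $E$ elements. Then $\vol(S)\lesssim\sup_{\theta\in S}\prod_jh_{\Sigma'_j}(\theta_j)$, with a constant that depends only on $d$, $D$ and $E$.
\end{cor}

\begin{proof}
After dropping constant $g_i$ we have $r<D$. Take $n=0$, and include the coefficients of the $g_i$ among the variables $y$. Boundedness of $S$ is a semialgebraic condition on them. So the indicator functions of all the sets $S$ with given $r$ form a single term $W_d$. Now repeat the preceding proof, using only parts (1) and (3).
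\end{proof}

The same induction reduces Laplace integrals to volumes.

\begin{cor}\label{cor:level}
Let $f$ and $\Theta$ be as in Theorem \ref{thm:laplace}, and put $V(t)=\vol(\Theta\cap\{f<t\})$. Then $\int_\Theta e^{-f}\,d\theta\asymp\sup_te^{-t}V(t)$, with constants that depend only on $d$ and $D$.
\end{cor}

\begin{proof}
The integral is at least $e^{-t}V(t)$ for every $t$, and it equals $\int_\R e^{-t}V(t)\,dt$. As a function of $t$ and of all coefficients, $V$ is comparable to a finite sum of terms $F$ with $n=0$. We prepare the functions $p_0$ and $\mu_l$ of one such term with respect to $t$. This cuts its support into boundedly many points and intervals, all bounded below. On an interval with center $c$, the part where $|t-c|\le1$ contributes at most $2\sup e^{-t}F$ to $\int e^{-t}F\,dt$. On the remaining part we have $F(t)\lesssim F(t_0)(1+|t-t_0|)^C$ for any two of its points $t,t_0$. Taking $t_0$ within distance $1$ of its left endpoint, we see that this part contributes $\lesssim e^{-t_0}F(t_0)$.
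\end{proof}

\section{Periods on an Annulus}

The sets $\Sigma(y)$ of Section 3 come from repeated cell decompositions. We now show that, for volumes, the roots of one discriminant do the same job. All constants in this section depend only on the degree $D$ and the number of variables.

\begin{prop}\label{prop:key}
Let $P(u,y_1,\ldots,y_k)$ be real and monic, and let $S$ be a nonempty union of connected components of $\{P<0\}$. Write $S_z\subset\R^k$ for its slice at $u=z$. Then
\[
\vol(S_z)\cdot h_{\Sigma(P)}(z)\;\lesssim\;\vol(S)\qquad\hbox{for all }z\in\R .
\]
\end{prop}

For $k=0$, the volume of a nonempty slice is understood to be $1$. Until we reach the proof, we assume $k\ge1$.

Let $\mathcal Q$ be the space of complex monic polynomials $Q(y_1,\ldots,y_k)$ for which $0$ is not a critical value, and let $Y_Q\subset\C^k$ be the zero set of $Q$. The projective closure of $Y_Q$ is smooth and transversal to the hyperplane at infinity. By Ehresmann's theorem, the $Y_Q$ form a locally trivial fibration over $\mathcal Q$. So the groups $H_{k-1}(Y_Q)$ form a local system. If $\gamma$ is a locally constant family of classes, then the \emph{period}
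\[
\int_\gamma y_1\,dy_2\wedge\cdots\wedge dy_k
\]
is a holomorphic function of $Q$; see \cite[Chapter 10]{AGV}.

Suppose that $Q\in\mathcal Q$ is real and that $T$ is a component of $\{Q<0\}\subset\R^k$. Then $T$ is bounded, and its oriented boundary is a smooth cycle in $Y_Q$. By Stokes' theorem, the period of this cycle is $\vol(T)$. When $Q$ moves among the real points of $\mathcal Q$, the component $T$ moves by an isotopy, and the class of $\partial T$ is locally constant.

We need to control these periods uniformly. Let $\mathcal B$ be the set of all pairs $(P,y_0)$, where $P(u,y)$ is a real polynomial of degree at most $D$ and $y_0\in\R^k$, such that
\[
P(u,\cdot)\in\mathcal Q\quad\hbox{for }e^{-2}<|u|<e^2,\qquad\hbox{and}\qquad P(1,y_0)<0 .
\]
This set is semialgebraic. Given such a pair, take the boundary of the component of $\{P(1,\cdot)<0\}$ that contains $y_0$, and transport its class along $u=e^\zeta$. Multiplying its period by $e^\zeta$, we obtain a holomorphic function $\phi(\zeta)$ on the strip $|\re\zeta|<2$. Let $\mathcal F$ be the family of all these functions, and let $\mathsf T$ be the shift $\mathsf T\phi(\zeta)=\phi(\zeta+2\pi i)$.

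\begin{lemma}\label{lem:family}
(1) There is a polynomial $\chi$ with $\chi(0)\ne0$ such that $\chi(\mathsf T)\phi=0$ for all $\phi\in\mathcal F$.

(2) For each $H>0$ there is an integer $p$ such that every $\phi\in\mathcal F$ is $p$-valent on the rectangle $|\re\zeta|<2$, $|\im\zeta|<H$.
\end{lemma}

\begin{proof}
(1) The monodromy of $H_{k-1}(Y_{P(u,\cdot)};\C)$ along the circle $|u|=1$ is invertible. Its characteristic polynomial is constant on each connected component of $\mathcal B$, and there are finitely many components. Let $\chi$ be the product of these polynomials, and apply the Cayley--Hamilton theorem.

(2) Cover the rectangle by finitely many open rectangles of height $\pi$. The exponential maps each of them bijectively onto a sector $A$ of the annulus, and $A$ is semialgebraic. The transported class $\gamma$ is locally constant on $\mathcal B\times A$. By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, this base is a finite union of connected semialgebraic sets over which the family $Y_{P(u,\cdot)}$ is semialgebraically trivial. Over each of them, $\gamma$ comes from one class in a fixed fiber. We represent that class by a simplicial cycle in a semialgebraic triangulation of a compact part of the fiber. Then $\gamma$ is represented by a semialgebraic family of cycles.

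Integrals of smooth forms over compact semialgebraic chains converge absolutely and obey Stokes' theorem \cite{OS}. So the real and imaginary parts of the period are sums of integrals, over fixed simplices, of semialgebraic functions with parameters in $\mathcal B\times A$. Such integrals are polynomials in globally subanalytic functions of the parameters and their logarithms; see \cite{CLR} and \cite[Theorem 1.3]{CM}. Hence they are definable in the structure $\R_{\rm an,exp}$, which is o-minimal \cite{DM}. The members of a definable family of sets have a bounded number of connected components. We apply this to the sets of points in $A$ where a given $\phi$ takes a given value. If $\phi$ is not constant, the components are points.
\end{proof}

The next lemma produces the logarithm in (\ref{radius}).

\begin{lemma}\label{lem:strip}
Let $\chi$ be a polynomial of degree $r\ge1$ with $\chi(0)\ne0$, and let $L\ge4$. Suppose that $\phi$ is holomorphic on the strip $|\re\zeta|<L$ and that $\chi(\mathsf T)\phi=0$. Put $M(s)=\max\{|\phi(s+i\tau)|:0\le\tau\le2\pi r\}$. Then, with a constant that depends only on $\chi$,
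\[
|\phi(0)|\;\lesssim\;\frac1L\int_{-(L-2)}^{L-2}M(s)\,ds .
\]
\end{lemma}

\begin{proof}
Write the distinct roots of $\chi$ as $e^{2\pi i\alpha}$ with $0\le\re\alpha<1$. Let $E_1,\ldots,E_r$ be the functions $\zeta^le^{\alpha\zeta}$, where $l$ is less than the multiplicity of the root. For each $\zeta$, the sequences $j\mapsto E_\nu(\zeta+2\pi ij)$ are a basis for the solutions of the recurrence with characteristic polynomial $\chi$. So the matrix of their values at $j=0,\ldots,r-1$ is invertible, and $\phi=\sum_\nu E_\nu\phi_\nu$ with unique holomorphic functions $\phi_\nu$ of period $2\pi i$. By Cramer's rule and compactness, $|\phi_\nu|\lesssim M(0)$ on the segment from $0$ to $2\pi i$. The Fourier series of the $\phi_\nu$ give a unique expansion
\[
\phi(\zeta)\;=\;\sum_bq_b(\zeta)\,e^{b\zeta}.
\]
Here $b$ runs over the cosets $\alpha+\Z$, and $q_b$ is a polynomial of degree less than the multiplicity of $e^{2\pi ib}$. All coefficients of all $q_b$ are $\lesssim M(0)$.

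We apply this bound to $\phi(s+\zeta)$, whose expansion has the polynomials $e^{bs}q_b(s+\zeta)$. Evaluating them at $\zeta=0$ and at $\zeta=-s$, we get
\[
|q_b(s)|\lesssim e^{-s\re b}M(s)\qquad\hbox{and}\qquad|q_b(0)|\lesssim(1+|s|)^r\,e^{-s\re b}M(s).
\]
The sum of $(1+s)^re^{-s\re b}$ over all $b$ with $\re b>0$ is bounded for $s\ge1$. Hence the sum of $|q_b(0)|$ over these $b$ is $\lesssim M(s)$ for every $s\in[1,L-2]$. We average over this interval, whose length is at least $L/4$. The exponents with $\re b<0$ are treated in the same way, using negative $s$. At most $r$ exponents have $\re b=0$. For these, $|q_b(s)|\lesssim M(s)$. All norms on the polynomials of degree less than $r$ are equivalent, so after rescaling we see that $|q_b(0)|$ is $\lesssim$ the mean of $|q_b|$ over $[-(L-2),L-2]$. Since $\phi(0)=\sum_bq_b(0)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
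Write $\Sigma=\Sigma(P)$. We may assume that $z\notin\Sigma$ and that $S_z$ is nonempty. We first find a real number $c\ne z$ and a number $L\ge4$ such that
\begin{equation}\label{ring}
h_\Sigma(z)\lesssim|z-c|\,L\qquad\hbox{and}\qquad\Sigma\cap\Bigl\{u\,:\,e^{-L}<\Bigl|\frac{u-c}{z-c}\Bigr|<e^L\Bigr\}=\emptyset .
\end{equation}
Let $a$ be a point of $\Sigma$ nearest to $z$. Put $\rho=|z-a|$, and let $\beta$ be the minimum of $|\log(\rho/|b-a|)|$ over $b\in\Sigma\setminus\{a\}$. Then $h_\Sigma(z)\le\rho(1+\beta)$. If $\beta\le6$, we take $c=z-\rho/100$ and $L=4$. If $\beta>6$, we take $c=\re a$ and $L=\beta-2$. Indeed, every point of $\Sigma$ has distance at most $\rho e^{-\beta}$ or at least $\rho e^\beta$ from $a$. Since $P$ is real, $\bar a$ lies in $\Sigma$, and $|\bar a-a|\le2\rho$. So $|a-c|\le\rho e^{-\beta}/2$ and $\rho/2\le|z-c|\le\rho$. This gives (\ref{ring}).

The points $u=c+(z-c)e^s$ with $|s|<L$ form a real interval that contains $z$ and misses $\Sigma$. Its length is at least $|z-c|L$. If $k=0$, this interval lies in $S$, and we are done.

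Let $k\ge1$. The slice $S_z$ has a bounded number of components, so one of them, $T_z$, has volume $\gtrsim\vol(S_z)$. Over our interval it moves in a family of components $T_u\subset S_u$. By (\ref{ring}), the function
\[
\phi(s)\;=\;e^s\,\vol\bigl(T_{c+(z-c)e^s}\bigr)
\]
continues holomorphically, as $e^\zeta$ times a period, to the strip $|\re\zeta|<L$. It is positive on the real axis, and Fubini's theorem gives
\[
|z-c|\int_{-L}^L\phi(s)\,ds\;\le\;\vol(S).
\]
For $|s|\le L-2$, the function $e^{-s}\phi(s+\zeta)$ belongs to $\mathcal F$. It comes from the polynomial $P(c+(z-c)e^su,\,y)$. By Lemma \ref{lem:family}(1) we have $\chi(\mathsf T)\phi=0$. By Lemmas \ref{lem:family}(2) and \ref{lem:remez} we have $M(s)\lesssim\int_{s-1}^{s+1}\phi$ for $|s|\le L-2$. Lemma \ref{lem:strip} now gives
\[
\vol(S_z)\;\lesssim\;\phi(0)\;\lesssim\;\frac1L\int_{-L}^L\phi(s)\,ds\;\le\;\frac{\vol(S)}{|z-c|\,L}\;\lesssim\;\frac{\vol(S)}{h_\Sigma(z)} .\qedhere
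\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:volume} and \ref{thm:laplace}]
The upper bound for $\vol(S)$ follows from Corollary \ref{cor:upper} and Lemma \ref{lem:limit}. For the lower bound, fix $\theta\in S$. We may assume $\theta_j\notin\Sigma_j$ for all $j$. Let $\eps$ be so small that $\theta\in S_\eps$, and let $V_j$ be the volume of the slice of $S_\eps$ over $(\theta_1,\ldots,\theta_j)$. Thus $V_0=\vol(S_\eps)$ and $V_d=1$. Each slice is a union of components of the corresponding slice of $\{P_\eps<0\}$. So Proposition \ref{prop:key} gives $V_j\cdot h_{\Sigma_j^\eps}(\theta_j)\lesssim V_{j-1}$. Multiplying these inequalities, we get
\[
\prod_{j=1}^dh_{\Sigma_j^\eps}(\theta_j)\;\lesssim\;\vol(S_\eps)\;\le\;\vol(S).
\]
The constant does not depend on $\eps$. We let $\eps\to0$ and use Lemma \ref{lem:limit}. This proves Theorem \ref{thm:volume}. Applying it to the sets $\Theta\cap\{f<t\}$ in Corollary \ref{cor:level}, we obtain Theorem \ref{thm:laplace}.
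\end{proof}

\section{Consequences for Model Selection}

Theorem \ref{thm:laplace} applies as it stands to regression with Gaussian noise of known variance, when the mean is polynomial in the parameters and the prior density is bounded above and below on $\Theta$. There $f$ is a multiple of the residual sum of squares, and no condition on the data is needed. Reduced-rank regression, low-rank tensor models and polynomial neural networks are of this kind.

For discrete data, Theorem \ref{thm:alldata} covers every data vector, but its sets $\Sigma_j$ are not given in closed form. We now show that the discriminants suffice in the two situations of most interest. Let $\Theta$ be the interior of a convex polytope. Let $p=(p_1,\ldots,p_n)$ be a polynomial map from $\Theta$ to the open probability simplex, and let $\mathcal M$ be the closure of its image. We assume that the prior density lies between two positive constants. As usual, $N=U_1+\cdots+U_n$ and $q=U/N$.

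The first situation is that of data near the model. We use half of Neyman's chi-square statistic,
\[
f_U(\theta)\;=\;\sum_{i=1}^n\frac{(Np_i(\theta)-U_i)^2}{2U_i}.
\]

\begin{cor}\label{cor:near}
Fix $\eta>0$. For all $U$ such that $\min_iq_i\ge\eta$ and $q$ lies within $N^{-1/3}$ of $\mathcal M$ in the maximum norm,
\[
\log Z(U)\;=\;\sum_{i=1}^nU_i\log q_i\;+\;\log\mathcal H(f_U,\Theta)\;+\;O(1).
\]
The error is bounded in terms of the model, the prior and $\eta$.
\end{cor}

\begin{proof}
We may assume that $N$ is large, since this excludes only finitely many $U$. Put $w_i=p_i/q_i-1$ and $\delta=N^{-1/3}$. Since $\sum U_iw_i=0$, we have $L_U=e^{-\tilde f}\prod q_i^{U_i}$ with $\tilde f=\sum U_i(w_i-\log(1+w_i))$, while $f_U=\frac12\sum U_iw_i^2$. Both $\tilde f$ and $f_U$ are $\gtrsim N|w|^2$ on $\Theta$. For $|w|\le1/2$ both are $\lesssim N|w|^2$, and they differ by $O(N|w|^3)$.

The map $p$ is Lipschitz and $\Theta$ is convex, so $|w|\lesssim\delta$ on a set of volume $\gtrsim\delta^d$. Hence the integrals of $e^{-\tilde f}$ and $e^{-f_U}$ are both $\gtrsim\delta^de^{-CN^{1/3}}$ for some $C$. For a large constant $A$, the region $|w|>A\delta$ contributes $O(e^{-(C+1)N^{1/3}})$ to either integral, which is negligible. On the rest of $\Theta$, the difference $\tilde f-f_U$ is bounded. So the two integrals are comparable, and Theorem \ref{thm:laplace} applies.
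\end{proof}

Suppose the data are drawn from a distribution in $\mathcal M$ whose coordinates are at least $2\eta$, and $N\ge\eta^{-3}$. By Hoeffding's inequality, the hypotheses then fail with probability at most $2ne^{-2N^{1/3}}$. So Corollary \ref{cor:near} is an information criterion whose error is bounded uniformly over all such true distributions, on the singular locus and arbitrarily close to it. Unlike the singular BIC of \cite{DP}, it needs no list of submodels and no table of learning coefficients.

The second situation is that of data which the model does not fit. For an integer $K$ and a positive vector $\hat p\in\mathcal M$, let $f_{\hat p}(\theta)$ be the Taylor polynomial of degree $K$ of $-\sum U_i\log p_i$ at $\hat p$, evaluated at $p(\theta)$. Let $\Theta_{\hat p}$ be the part of $\Theta$ where $|p(\theta)-\hat p|^2<N^{-2/K}$.

\begin{cor}\label{cor:far}
Let $\mathcal K$ be a compact semialgebraic subset of the open simplex. Suppose that $\sum q_i\log p_i$ has finitely many global maximizers in $\mathcal M$ for each $q\in\mathcal K$. Then there exist $K$ and $\eta>0$ such that, uniformly for $U/N\in\mathcal K$,
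\[
Z(U)\;\;\asymp\;\;\sup\,\bigl\{\,\mathcal H(f_{\hat p},\Theta_{\hat p})\,:\,\hat p\in\mathcal M,\ \min\nolimits_i\hat p_i\ge\eta\,\bigr\}.
\]
\end{cor}

The hypothesis concerns distributions. The set of maximizing parameters may have any dimension and any singularities.

\begin{proof}
For $q\in\mathcal K$ and $0<\eps\le1$, let $A(q,\eps)$ be the set of $p\in\mathcal M$ where $\sum q_i\log p_i$ is within $\eps$ of its maximum. By compactness, all these sets lie in a region $\min p_i\ge\eta>0$. They form a globally subanalytic family, so they have a bounded number of components. The supremum over $q$ of the diameters of the components is a globally subanalytic function of $\eps$. It tends to $0$, since otherwise a Hausdorff limit of components would be an infinite set of maximizers for some $q\in\mathcal K$. By the Puiseux expansion, it is less than $\eps^{2/K}$ for some $K$ and all small $\eps$.

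Again we may assume that $N$ is large. On $\Theta_{\hat p}$ we have $L_U\asymp e^{-f_{\hat p}}$ by Taylor's theorem. So the integral of $L_U$ over $\Theta_{\hat p}$ is $\asymp\mathcal H(f_{\hat p},\Theta_{\hat p})$, and this gives the lower bound for $Z(U)$. A bounded number of the sets $\Theta_{\hat p}$ cover the preimage of $A(q,N^{-1/2})$. The rest of $\Theta$ contributes $O(e^{-\sqrt N}\sup L_U)$. This is negligible, because the points within distance $1/N$ of a maximizer show that $Z(U)\gtrsim N^{-d}\sup L_U$.
\end{proof}

\begin{example}
Consider the model of the \emph{100 Swiss Francs} problem in \cite{LSX}. It consists of the $4\times4$ probability matrices of nonnegative rank at most two. It has $13$ parameters and dimension $11$, and the Laplace approximation is undefined. For the uniform prior, Theorem \ref{thm:alldata} gives one finite expression (\ref{finitesum}) that is within a fixed factor of the marginal likelihood of every $4\times4$ table of counts. The marginal likelihood of the independence model is a ratio of factorials \cite[Lemma 2.2]{LSX}. So the Bayes factor between the two models is determined, up to the same factor, for all tables at once. \qed
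\end{example}

\begin{remark}
Our results have three limitations. The constants come from compactness and o-minimality, and we have no numerical values for them. The supremum in (\ref{main}) is a nonconvex optimization problem, and we make no claim about solving it in practice. Finally, for discrete data outside the range of Corollaries \ref{cor:near} and \ref{cor:far}, we obtain the sets $\Sigma_j$ only through repeated cell decomposition. We do not know whether they can always be read off from discriminants of the likelihood equations. \qed
\end{remark}

\end{document}
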